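\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EFtw}{\mathrm{EF}^{21}}
\newcommand{\Fml}{\mathcal F_{\mu,L}}

\title{A short proof of the tight rates for error feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback is the standard remedy for the bias that appears when gradients are compressed. For one agent and a smooth, strongly convex objective, Berg Thomsen, Taylor and Dieuleveut determined the optimal step size, an optimal Lyapunov function and the exact worst-case rate of two such schemes, $\EF$ and $\EFtw$. Their proofs rest on two separate identities found by computer. We give one short proof of both theorems. A change of variables turns the two methods into the same recursion. The upper bound then follows from a weighted parallelogram law and the Cauchy--Schwarz inequality, and the lower bound from an eigenvector of a $2\times2$ matrix. The argument covers random compressors and gives the exact rate at every step size.
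\end{abstract}

\section{Introduction}
Distributed training is often limited by the cost of sending gradients to a server, so the messages are compressed. We consider the basic case in which a single agent holds the objective $f:\R^N\to\R$, and the compressor is known only through its relative error.

\begin{assumption}[Contractive compression]\label{as:comp}
For some $\epsilon\in[0,1]$, the map $\C$ satisfies $\E\|u-\C(u)\|^2\le\epsilon\|u\|^2$ for all $u\in\R^N$. If $\C$ is random, each call uses fresh randomness.
\end{assumption}

Write $g_k=\nabla f(x_k)$ and let $\eta\ge0$ be the step size. Classic error feedback~\cite{seide} adds to each message what was lost from the previous one:
\begin{equation}\tag{$\EF$}
m_k=\C(e_k+\eta g_k),\qquad x_{k+1}=x_k-m_k,\qquad e_{k+1}=e_k+\eta g_k-m_k .
\end{equation}
The variant of Richt\'arik, Sokolov and Fatkhullin~\cite{ef21} keeps a gradient estimate and compresses its corrections:
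\begin{equation}\tag{$\EFtw$}
x_{k+1}=x_k-\eta d_k,\qquad d_{k+1}=d_k+\C(g_{k+1}-d_k).
\end{equation}

Berg Thomsen, Taylor and Dieuleveut~\cite[Theorems 1 and 2]{btd25} proved that the two methods have the same optimal step size and the same optimal rate. Their proofs use a different Lyapunov function and different multipliers for each method, and the agreement appears at the end of the two calculations. This leaves a question:
\begin{center}
\fbox{Is there one argument, short enough to check by hand, that gives both theorems?}
\end{center}

\paragraph{Contributions.}
\begin{enumerate}
\item We show that $\EF$ and $\EFtw$ obey the same recursion for every compressor (Lemma~\ref{lem:common}), so that only one analysis is needed.
\item We derive both theorems of~\cite{btd25}, including the lower bounds and the optimal tuning, from one elementary inequality (Lemma~\ref{lem:key}) and one eigenvector. The only outside result used is the textbook inequality~\eqref{eq:nesterov}.
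\item The proof treats all step sizes at once. It therefore shows that the two methods have the same rate for every $\eta$, which was observed numerically in~\cite{btd25}.
\end{enumerate}
The optimal step size and rate, the two Lyapunov functions and the worst-case instances are all due to~\cite{btd25}. What is new is the proof and its extension to all step sizes.

\paragraph{Paper outline.} Section~\ref{sec:background} reviews earlier work and fixes the definitions. Section~\ref{sec:results} states the theorems, Section~\ref{sec:method} explains the idea of the proof, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\paragraph{Notations.} We write $s=\sqrt\epsilon$ throughout. The symbol $\E_k$ is the expectation given $(x_k,e_k)$ for $\EF$, and given $(x_k,d_k)$ for $\EFtw$.

\section{Background}\label{sec:background}

\subsection{Theoretical results on $\EF$ and $\EFtw$}
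The analyses of $\EF$ by Stich et al.~\cite{stich} and Karimireddy et al.~\cite{karimireddy} follow the virtual iterate $x_k-e_k$, which moves by uncompressed gradient steps. We use the same device. Two links between error feedback schemes precede Lemma~\ref{lem:common}. The iterates of $\EF$ and $\EFtw$ coincide when $\C$ is deterministic, additive and positively homogeneous~\cite[Theorem 3]{ef21}, and the primal variant EF21-P is a reparametrization of $\EF$~\cite{ef21p}. Lemma~\ref{lem:common} does not identify the iterates of $\EF$ and $\EFtw$, and it needs no such restriction on $\C$.

The closest work is~\cite{btd25}. For each method, its Appendix~C sums three inequalities with multipliers that involve radicals in $\mu$, $L$ and $\epsilon$. It then states that the sum equals the desired decrease up to an explicit square, and supplies a computer algebra script for this identity. For the lower bound and the tuning, it solves a two-term recurrence on quadratics, passes to the limit, and differentiates the limiting rate in $\eta$. We start from the same information about $f$ and $\C$ and use the same quadratics, but need none of these calculations.

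The sequel~\cite{btd26} extends the results at the optimal step size to several agents, again with computer algebra certificates. Our step-by-step comparison is with~\cite{btd25}. Appendix~\ref{app:multi} shows that the multi-agent contraction inequality of~\cite[Theorem 3.1]{btd26} also follows from Lemma~\ref{lem:key}, by averaging.

\subsection{Performance estimation}
The results of~\cite{btd25,btd26} were discovered through performance estimation~\cite{drori,thg}, which computes worst-case rates and Lyapunov functions~\cite{tvl} by semidefinite programming. Systematic ways of simplifying the resulting certificates are studied in~\cite{simple,yoon}. Our proof uses none of this machinery. It does borrow the control-theoretic view of a gradient as a sector-bounded map~\cite{lrp}, in the form~\eqref{eq:centered} below.

\subsection{Definitions \& Notation}
\begin{assumption}\label{as:f}
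The function $f$ belongs to the class $\Fml$ of $L$-smooth, $\mu$-strongly convex functions, where $0<\mu\le L$.
\end{assumption}
Let $x_\star$ be the minimizer of $f$, and put $\bar h=(L+\mu)/2$. By~\cite[Theorem 2.1.12]{nesterov}, the differences $\Delta x=x-x'$ and $\Delta g=\nabla f(x)-\nabla f(x')$ satisfy, for all $x,x'$,
\begin{equation}\label{eq:nesterov}
\|\Delta g\|^2+\mu L\|\Delta x\|^2\le(L+\mu)\langle\Delta g,\Delta x\rangle .
\end{equation}
After completing the square, this reads
\begin{equation}\label{eq:centered}
\|\Delta g-\bar h\,\Delta x\|\le\tfrac{L-\mu}{2}\|\Delta x\| .
\end{equation}

\paragraph{Lyapunov functions.} We use the states of~\cite{btd25}, centered at the fixed point:
\[
\xi_k^{\EF}=(x_k-x_\star,\ g_k,\ m_k,\ e_k),\qquad \xi_k^{\EFtw}=(x_k-x_\star,\ g_k,\ d_k).
\]
A \emph{run} of a method is given by a dimension $N$, a compressor and a function satisfying Assumptions~\ref{as:comp} and~\ref{as:f}, and an arbitrary initial pair $(x_0,e_0)$ or $(x_0,d_0)$.

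\begin{definition}[Candidates and optimal rate]\label{def:cand}
A \emph{candidate Lyapunov function} has the form
\begin{equation}\label{eq:cand}
\V_k=\xi_k^\top(P\otimes I_N)\,\xi_k+p\,\bigl(f(x_k)-f(x_\star)\bigr),\qquad P\succeq0,\quad p\ge0,
\end{equation}
and is positive at every nonzero state of a run. The \emph{optimal rate} $\rho^\star(\mathcal M_\eta)$ of a method $\mathcal M$ with step size $\eta$ is the infimum of those $\rho$ for which some candidate satisfies $\E\V_1\le\rho\,\E\V_0$ on every run.
\end{definition}
The normalization $\operatorname{Tr}P+p=1$ in~\cite{btd25} does not affect rates. Positivity is required in Definition~1 of that paper, but is not repeated in its parametrization by $(P,p)$. Appendix~\ref{app:degenerate} covers the reading without it.

\section{Main results}\label{sec:results}
All rates are expressed through
\begin{equation}\label{eq:br}
\beta(h)=1-s-(1+s)\eta h,\qquad b=\max\{|\beta(\mu)|,|\beta(L)|\},\qquad r=\frac{b+\sqrt{b^2+4s}}{2}.
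\end{equation}
Thus $r$ is the larger root of
\begin{equation}\label{eq:root}
r^2=br+s .
\end{equation}

\subsection{Exact convergence rate and optimal tuning for $\EF$}
\begin{theorem}\label{thm:ef}
Let $\epsilon\in(0,1]$ and $\eta\ge0$. Then $\rho^\star(\EF_\eta)=r^2$, and the candidate
\begin{equation}\label{eq:Vef}
\V_k=\|x_k-x_\star-e_k\|^2+\tfrac1s\|e_k\|^2
\end{equation}
satisfies $\E_k\V_{k+1}\le r^2\V_k$ on every run. The rate is minimized over $\eta\ge0$ by
\[
\eta^\star=\frac{2}{L+\mu}\cdot\frac{1-s}{1+s},
\]
and its minimum is $\rho^\star(\EF_{\eta^\star})=s+\frac14(1+s)(L-\mu)\lambda$, where
\[
\lambda=\frac{\eta^\star}{L+\mu}\Bigl[(1-s)(L-\mu)+\sqrt{(1+s)^2(L-\mu)^2+16L\mu s}\Bigr].
\]
\end{theorem}

\subsection{Exact convergence rate and optimal tuning for $\EFtw$}
\begin{theorem}\label{thm:ef21}
Let $\epsilon\in(0,1]$ and $\eta\ge0$. Then $\rho^\star(\EFtw_\eta)=\rho^\star(\EF_\eta)=r^2$, and the candidate
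\begin{equation}\label{eq:Vef21}
\V_k=\|g_k-d_k\|^2+s\|g_k\|^2
\end{equation}
satisfies $\E_k\V_{k+1}\le r^2\V_k$ on every run. In particular, $\eta^\star$ is optimal for $\EFtw$ too.
\end{theorem}

At $\epsilon=0$, where~\eqref{eq:Vef} is undefined, the rates and the tuning remain valid (Appendix~\ref{app:zero}). Together, these statements contain Theorems~1 and~2 of~\cite{btd25}.

\begin{remark}
By~\eqref{eq:root}, we have $r<1$ exactly when $b<1-s$, that is, when $0<\eta<\frac2L\cdot\frac{1-s}{1+s}$. A remark in~\cite[Appendix D.3]{btd25} says that the Lyapunov functions stop being optimal above $\eta^\star$. The theorems show that~\eqref{eq:Vef} and~\eqref{eq:Vef21} are in fact optimal there too.
\end{remark}

\subsection{Tightness over multiple iterations}
The lower bound comes from a run on which every candidate satisfies $\V_K=r^{2K}\V_0>0$ for all $K$. Hence analyzing $K$ iterations together cannot improve the rate, at any step size. Multi-step tightness was checked numerically in~\cite{btd25}, and for $\EFtw$ at $\eta^\star$ it is part of~\cite[Theorem 3.1]{btd26}.

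\section{Methodology}\label{sec:method}
The first observation is that $\EFtw$ is classic error feedback applied to gradient \emph{increments}. Its tracking error $g_k-d_k$ is the memory, and $g_{k+1}-g_k$ is the input that takes the place of $\eta g_k$.

The second observation is that the worst-case instance dictates the coordinates. On $f(x)=hx^2/2$ with $\C(u)=(1+s)u$, both methods become, in suitable variables,
\[
(w,z)\longmapsto(\beta(h)w+z,\ sw).
\]
For the worse of $h=\mu$ and $h=L$, this map has spectral radius $r$. It is self-adjoint for the squared norm $w^2+z^2/s$, so its operator norm is also $r$. Up to a constant factor, this squared norm is both~\eqref{eq:Vef} and~\eqref{eq:Vef21}. Lemma~\ref{lem:key} shows that, for general $f$ and $\C$, a step is bounded in this norm by the same map with $b$ in place of $\beta(h)$, applied to the two lengths $\|w\|$ and $\|z\|$.

\section{Conclusion}\label{sec:conclusion}
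With one agent, $\EF$ and $\EFtw$ have equal rates because they obey the same recursion under the same constraint. Their common rate is the square of the larger root of $r^2=br+s$, and tuning the step size amounts to minimizing $b$, as for gradient descent. We have not treated agents with different constants $\mu$ and $L$, for which~\cite{btd26} proposes formulas on numerical evidence.

\appendix
\section*{Organization of the appendix}
Appendix~\ref{app:proofs} proves Theorems~\ref{thm:ef} and~\ref{thm:ef21}. Appendix~\ref{app:extra} gives two complements that the proof does not use.

\section{Missing proofs}\label{app:proofs}
We assume $s>0$ except in Appendix~\ref{app:zero}.

\subsection{A common recursion}
Define the following variables.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $y_k$ & $e_k$ & $v_k$ & $w_k=y_k+e_k$\\
\midrule
$\EF$ & $x_k-x_\star-e_k$ & $e_k$ & $\eta g_k$ & $x_k-x_\star$\\
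$\EFtw$ & $-g_k$ & $g_k-d_k$ & $g_{k+1}-g_k$ & $-d_k$\\
\bottomrule
\end{tabular}
\end{center}
All of them are determined before the compressor is called at step $k$.

\begin{lemma}\label{lem:common}
On every run of either method,
\begin{equation}\label{eq:common}
y_{k+1}=y_k-v_k,\qquad e_{k+1}=(e_k+v_k)-\C(e_k+v_k),
\end{equation}
and the pair $(v,w)=(v_k,w_k)$ satisfies
\begin{equation}\label{eq:ball}
\|v-\eta\bar h\,w\|\le\eta\,\tfrac{L-\mu}{2}\|w\| .
\end{equation}
\end{lemma}
\begin{proof}
The relations~\eqref{eq:common} are the update rules, since $e_k+v_k$ equals $e_k+\eta g_k$ for $\EF$ and $g_{k+1}-d_k$ for $\EFtw$. For $\EF$, inequality~\eqref{eq:ball} is~\eqref{eq:centered} at the points $x_k,x_\star$, multiplied by $\eta$. For $\EFtw$, it is~\eqref{eq:centered} at the points $x_{k+1},x_k$, whose difference is $\eta w_k$.
\end{proof}

\subsection{One inequality}
\begin{lemma}\label{lem:key}
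Let $y,e,v$ be vectors such that~\eqref{eq:ball} holds with $w=y+e$. Then
\[
\|y-v\|^2+s\|e+v\|^2\le r^2\bigl(\|y\|^2+\tfrac1s\|e\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Put $z=sy-e$ and $\delta=(1-s)w-(1+s)v$, so that
\begin{equation}\label{eq:zdelta}
(y-v)-s(e+v)=\delta+z .
\end{equation}
Since $\delta=\beta(\bar h)w-(1+s)(v-\eta\bar hw)$, inequality~\eqref{eq:ball} gives
\[
\|\delta\|\le\bigl(|\beta(\bar h)|+(1+s)\eta\tfrac{L-\mu}{2}\bigr)\|w\|=b\|w\| .
\]
The last equality holds because $\beta(\mu)$ and $\beta(L)$ are $\beta(\bar h)\pm(1+s)\eta\frac{L-\mu}2$.

We use the weighted parallelogram law
\[
(1+s)\bigl(\|a\|^2+s\|c\|^2\bigr)=s\|a+c\|^2+\|a-sc\|^2,
\]
first with $(a,c)=(y-v,\,e+v)$ and last with $(a,c)=(e,y)$:
\begin{align*}
(1+s)\bigl(\|y-v\|^2+s\|e+v\|^2\bigr)
&=s\|w\|^2+\|\delta+z\|^2\\
&\le s\|w\|^2+\bigl(b\|w\|+\|z\|\bigr)^2\\
&\le s\|w\|^2+(br+s)\bigl(\tfrac br\|w\|^2+\tfrac1s\|z\|^2\bigr)&&\text{(Cauchy--Schwarz)}\\
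&=r^2\bigl(\|w\|^2+\tfrac1s\|z\|^2\bigr)&&\text{(as $br+s=r^2$)}\\
&=(1+s)\,r^2\bigl(\|y\|^2+\tfrac1s\|e\|^2\bigr).
\end{align*}
Divide by $1+s$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ef} and~\ref{thm:ef21}}\label{app:main}

\paragraph{Upper bound.} Let $W_k=\|y_k\|^2+\frac1s\|e_k\|^2$. The function~\eqref{eq:Vef} is $W_k$, and~\eqref{eq:Vef21} is $sW_k$. Both are candidates, because $y_k=e_k=0$ forces $\xi_k=0$. By Assumption~\ref{as:comp} and the two lemmas,
\[
\E_kW_{k+1}\le\|y_k-v_k\|^2+s\|e_k+v_k\|^2\le r^2W_k .
\]

\paragraph{Lower bound.} Choose $h\in\{\mu,L\}$ with $\beta(h)=\pm b$, and let $t=\pm r$ with the same sign, so that $t^2=\beta(h)t+s$. As in~\cite{btd25}, take $f(x)=hx^2/2$ on $\R$ and $\C(u)=(1+s)u$, which satisfies Assumption~\ref{as:comp}. For both methods, $v_k=\eta hw_k$ and $e_{k+1}=-s(e_k+v_k)$. With $z_k=sy_k-e_k$, equations~\eqref{eq:common} and~\eqref{eq:zdelta} give
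\[
\begin{pmatrix}w_{k+1}\\ z_{k+1}\end{pmatrix}
=\begin{pmatrix}\beta(h)&1\\ s&0\end{pmatrix}
\begin{pmatrix}w_k\\ z_k\end{pmatrix}.
\]
This matrix has the eigenvector $(t,s)$, with eigenvalue $t$. The pair $(w_k,z_k)$ is an invertible linear image of $(x_k,e_k)$ for $\EF$, and of $(x_k,d_k)$ for $\EFtw$. We may therefore start at this eigenvector, and then $\xi_k=t^k\xi_0$ with $\xi_0\ne0$. Since $f$ is quadratic, every candidate is a quadratic form in $\xi_k$ on this run. Hence $\V_k=r^{2k}\V_0>0$, and $\rho^\star=r^2$ for both methods.

\paragraph{Optimal tuning.} The number $r$ increases with $b$, and for every $\eta\ge0$,
\[
(L+\mu)\,b\ \ge\ L\beta(\mu)-\mu\beta(L)=(1-s)(L-\mu).
\]
Equality holds at $\eta^\star$, where $\beta(\bar h)=0$ and so $b=\frac12(1+s)\eta^\star(L-\mu)=(1-s)\frac{L-\mu}{L+\mu}$. Thus $\eta^\star$ is optimal. At this step size,
\[
(L+\mu)^2(b^2+4s)=(1-s)^2(L-\mu)^2+4s(L+\mu)^2=(1+s)^2(L-\mu)^2+16L\mu s .
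\]
Therefore $\lambda=2\eta^\star r$, and $r^2=s+br=s+\frac14(1+s)(L-\mu)\lambda$. \qed

\subsection{The case $\epsilon=0$}\label{app:zero}
Here $\C$ is the identity and $r=b$. The lower bound, with the eigenvector $(1,0)$, and the tuning are proved as above. The identity satisfies Assumption~\ref{as:comp} for every $\epsilon>0$, so letting $\epsilon\downarrow0$ at fixed $\eta$ in the upper bound gives $\rho^\star\le b^2$. With the usual initializations $e_0=0$ and $d_0=\C(g_0)$, we have $e_k=0$ for all $k$. The remaining term $\|y_k\|^2$ of $W_k$ then contracts by $b^2$, because $y_{k+1}=w_k-v_k$ is the vector $\delta$ of Lemma~\ref{lem:key}.

\section{Additional results}\label{app:extra}

\subsection{Lyapunov functions that may vanish}\label{app:degenerate}
Without positivity, a function of the form~\eqref{eq:cand} may vanish along the run used in the lower bound. Nearby runs show that this gains nothing.

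\begin{proposition}
Let $\epsilon>0$, $\eta>0$, $\mu<L$ and $0\le\rho<r^2$. For either method and every nonzero pair $(P,p)$ in~\eqref{eq:cand}, some deterministic run has $\V_0>0$ and $\V_1>\rho\V_0$.
\end{proposition}
\begin{proof}
Suppose not. Repeat the construction of the lower bound with a curvature $h\in(\mu,L)$ and with $\sigma\in(0,s)$ in place of $s$. A number $t$ is an eigenvalue of the resulting matrix exactly when
\[
\eta h=\phi(t,\sigma):=\frac{(1-t)(t+\sigma)}{(1+\sigma)\,t}.
\]
The eigenvalues are real and continuous in $(h,\sigma)$, so the open set
\[
U=\{(t,\sigma):\ t^2>\rho,\ \ 0<\sigma<s,\ \ \eta\mu<\phi(t,\sigma)<\eta L\}
\]
is nonempty. Each point of $U$ gives a run with $w_0=t\neq0$ and $\xi_1=t\xi_0$. On it $\V_1=t^2\V_0$, which forces $\V_0=0$. Also $x_0\ne0$, since $x_0=w_0$ for $\EF$ and $(t-1)x_0=\eta w_0$ for $\EFtw$. Hence $p=0$ and $P\xi_0=0$. After scaling to $x_0=1$, the update rules give
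\[
\xi_0^{\EF}=\Bigl(1,\ \frac\phi\eta,\ 1-t,\ \frac{1-t}{1+\sigma}-\phi\Bigr),\qquad
\xi_0^{\EFtw}=\Bigl(1,\ \frac\phi\eta,\ \frac{1-t}{\eta}\Bigr).
\]
The rational functions $1$, $1-t$, $\frac{1-t}{1+\sigma}$ and $\phi$ are linearly independent: only $\phi$ has a pole at $t=0$, and only one of the other three depends on $\sigma$. They remain independent on the open set $U$. So the vectors $\xi_0$ span $\R^4$ for $\EF$ and $\R^3$ for $\EFtw$. Thus $P=0$, a contradiction.
\end{proof}
Positivity cannot be dropped in general when $\eta=0$ or $\epsilon=0$, since $\|e_k\|^2$ then contracts by the factor $\epsilon$ whether or not $x_k$ converges.

\subsection{Several agents}\label{app:multi}
Let $\epsilon>0$, and let agent $i\in\{1,\dots,n\}$ hold $f^i\in\Fml$. It updates an estimate $d_k^i$ of $g_k^i=\nabla f^i(x_k)$ as in $\EFtw$. The server sets $x_{k+1}=x_k-\eta\bar d_k$, where a bar over a vector denotes the average over the agents. The following is the contraction inequality of~\cite[Theorem 3.1]{btd26}, divided by $sn$ and extended to every step size.

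\begin{proposition}
The function $W_k=\|\bar g_k\|^2+\frac1{sn}\sum_i\|g_k^i-d_k^i\|^2$ satisfies $\E_kW_{k+1}\le r^2W_k$.
\end{proposition}
\begin{proof}
Put $y=-\bar g_k$, $e^i=g_k^i-d_k^i$, $v^i=g_{k+1}^i-g_k^i$ and $w=y+\bar e=-\bar d_k$. By~\eqref{eq:centered}, each $v^i$ satisfies~\eqref{eq:ball} with this $w$, and hence so does any convex combination of the $v^i$. With $\theta=\sqrt{s/(1+s)}$, apply Lemma~\ref{lem:key} to the triple
\[
y-\theta(e^i-\bar e),\qquad \bar e+\theta(e^i-\bar e),\qquad \bar v+\theta(v^i-\bar v).
\]
On averaging over $i$, the terms linear in $\theta$ cancel, and we obtain
\[
\|y-\bar v\|^2+\frac sn\sum_i\|e^i+v^i\|^2
\le r^2\Bigl(\|y\|^2+\frac1s\|\bar e\|^2+\frac1n\sum_i\|e^i-\bar e\|^2\Bigr).
\]
The left side is at least $\E_kW_{k+1}$ by Assumption~\ref{as:comp}. The right side is at most $r^2W_k$ because $s\le1$.
\end{proof}

\end{document}
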